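# Rank Folding: What Sequential Optimization Can Forge from Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-aware transfer optimization decides whether to trust, ignore, or invert a source task from its Kendall correlation with the target. That correlation is measured on points the optimizer chose after seeing earlier noise. We ask which rank relationships such choices can manufacture, and we characterize them completely. The worst asymptotic bias of Kendall's coefficient is exactly $1/2$. A copula can be forged from pure noise if and only if a non-crossing pairing of source ranks cancels its dependence, or equivalently, its deviation from independence has trivial path signature. These copulas can be imitated exactly at every sample size. Every other copula is exponentially unlikely, and we determine the optimal exponent. The forgeable copulas are also precisely the possible limits of no-regret optimization, however good the source is. Finally, we give a corrected coefficient that uses arrival order to remove the forged correlation.

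## 1. Introduction

Transfer Bayesian Optimization (TBO) uses earlier tasks to reduce the number of evaluations of an expensive target. Because tasks have different scales, their similarity is often measured through ranks. RA-TBO (Anonymous, 2026) computes a Kendall coefficient on the accumulated target observations, weights the source by its absolute value, and reverses the source when it is negative.

However, the accumulated observations are not an independent sample. RA-TBO proves concentration for i.i.d. queries, and its Appendix C.4 asserts that a martingale argument covers the sequential case. The assertion is plausible, since each query is fixed before its own noise is drawn. Yet the *rank* of a query also depends on later queries, and those can react to its noise. This raises a basic question: **which rank relationships between a source and a target can sequential sampling create on its own?**

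To answer it, we introduce *foldings*, which are non-crossing pairings of the source ranks. Our contributions are the following.

1. We show that the asserted extension fails for general designs, and that $1/2$ is the sharp bound on the asymptotic bias over all bounded targets, sources, and designs.

2. We characterize the forgeable copulas and find the exact large-deviation cost of every copula under the best adaptive design. Adaptivity saves at most one bit per query. For a Gaussian copula with small correlation $\rho$, it lowers the exponent from about $\rho^2/2$ to about $\rho^4/2$.

3. We identify all limiting copulas of no-regret optimizers under noisy evaluations. We also give a coefficient that is unbiased on i.i.d. queries and tends to zero on noise under every design.

## 2. Related Work

Earlier work falls into three groups: similarity estimation in TBO, adaptive sampling, and limits of permutations and paths.

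In TBO, RGPE (Feurer et al., 2018) and RA-TBO derive source weights from pairwise agreement. Hvarfner et al. (2026) study errors in estimated task correlations, including sign flips, caused by standardization and limited information at small budgets. The effect studied here persists as the budget grows.

In adaptive sampling, uniform laws of large numbers are governed by sequential complexity, and they fail for thresholds (Rakhlin et al., 2015; Alon et al., 2021). The closest precedent is the bisection attack, as presented by Ben-Eliezer & Yogev (2020), which sorts random binary labels. Our example attaining $1/2$ is that attack, and our bound for finite domains is the usual union bound from this literature. Valid tests can be built from the time order of the data (Henzi & Law, 2024) or from a known sampling policy (Nair & Janson, 2023). Xie & Zhu (2026) study spurious rank correlation between independent random walks, which involves no feedback.

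Without adaptivity, noise produces a uniform permutation, whose large-deviation rate is mutual information (Trashorras, 2008; Kenyon et al., 2020). Kenyon et al. also describe permutation limits through insertion positions, a device we use. Hambly & Lyons (2010) show that a path of finite length has trivial signature exactly when it is tree-like. Coding non-crossing pairings by a height function goes back at least to Aldous (1994).

The sampling results above determine when adaptivity can break a law of large numbers. We determine the whole set of rank limits it can produce instead, and we extend the permutation large-deviation rate to optimally chosen adaptive designs.

## 3. Problem Formulation and Background

This section fixes the model and the rank statistics. Appendix A lists the notation.

We observe $y_j=f(x_j)+\varepsilon_j$ for $j=1,\dots,n$, where $n\ge2$, $f:\mathcal X\to\mathbb R$ is bounded, and the $\varepsilon_j$ are independent standard normal variables. A *design* chooses $x_j$ as a measurable function of the history $\mathcal H_{j-1}$, which consists of an independent random seed and the earlier observations. It may depend on $n$. We write $f_j=f(x_j)$ and $U_j=\Phi(\varepsilon_j)$, and $\operatorname{Avg}$ denotes the average over pairs $i<j$.

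**Kendall's coefficient.** A source model supplies an antisymmetric comparison $s:\mathcal X^2\to[-1,1]$. With $s_{ij}=s(x_i,x_j)$, define

$$\hat\tau_n=\operatorname{Avg}\,s_{ij}\operatorname{sgn}(y_i-y_j),\qquad 
\tau_n^{\rm rep}=\operatorname{Avg}\,s_{ij}\Big[2\Phi\Big(\frac{f_i-f_j}{\sqrt2}\Big)-1\Big].$$

The choice $s_{ij}=2p_{ij}-1$, where $p_{ij}$ is the source's ranking probability, gives the coefficient of RA-TBO. A source score $g:\mathcal X\to\mathbb R$ gives the *hard* comparison $s_{ij}=\operatorname{sgn}(g_i-g_j)$, where $g_j=g(x_j)$. The benchmark $\tau_n^{\rm rep}$ is the expected coefficient if the same points were evaluated again with fresh noise.

**Patterns and copulas.** Let $a_j$ and $b_j$ be the ranks of $g_j$ and $y_j$, with ties broken by time. The *pattern* is the unordered set $\{(a_j,b_j)\}$. The empirical copula $\hat C_n$ is the uniform measure on the points $(a_j/n,b_j/n)$. A copula $C$ is the law of a pair $(R,V)$ with uniform marginals, and $I(C)=I(R;V)$ is its mutual information.

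We identify measures with their distribution functions and let $d$ be the supremum distance. Convergence in $d$ to a copula is equivalent to weak convergence, and the set of copulas is compact.

**The null model** has $f\equiv0$, $\mathcal X=\mathbb R$, and $g(x)=x$. A *null design* therefore chooses each score $g_j$ freely before seeing $U_j$.

## 4. Rank Folding

This section presents the mechanism, the general construction, and the correction.

### 4.1. Motivation

Keep an interval of scores and query its midpoint. If $U_j>1/2$, continue in the left half, and otherwise continue in the right half. Every high observation then ends up to the right of every low observation, although nothing was predicted.

Bisection lets a query take one of two final positions after its noise is known. We will show that, in the limit, nested choices of this kind are all that adaptivity provides.

### 4.2. Folded Information

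A **folding** is a Borel map $\iota:[0,1]\to[0,1]$ such that $\iota\circ\iota$ is the identity and no $r,r'$ satisfy

$$r<r'<\iota(r)<\iota(r').$$

Fixed points are allowed. For $(R,V)\sim C$, the variable $N=\min\{R,\iota(R)\}$ records which pair contains $R$. The **folded information** is

$$J(C)=\inf_\iota I(N;V).$$

We call $C$ **foldable** if $N$ and $V$ are independent for some folding. Let $\mathcal F$ be the set of foldable copulas.

### 4.3. The Folding Design

Given $C$ and $\iota$, let $p(a,v)$ be a Borel version of $\mathbb P(R\ne N\mid N=a,V=v)$.

---

**Algorithm 1** The Folding Design

**Input:** copula $C$, folding $\iota$, budget $n$.

1. Draw $n$ independent copies of $N$ and sort them as $N_1<\dots<N_n$.
2. For $j=1,\dots,n$:
   - Query a score $g_j$ with $\operatorname{sgn}(g_j-g_i)=\operatorname{sgn}(N_j-R_i)$ for all $i<j$.
   - Observe $U_j$.
   - Set $R_j=\iota(N_j)$ with probability $p(N_j,U_j)$, and set $R_j=N_j$ otherwise.

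---

No earlier $R_i$ lies between the two candidates for $R_j$, so the choice between them can wait until the noise is seen. Appendix B shows that the design is well defined and derives its law.

### 4.4. Corrected Coefficient

Let $\hat\xi_i=\frac1n\sum_l\operatorname{sgn}(y_i-y_l)$ be the centered target rank. We define

$$\tilde\tau_n=\operatorname{Avg}\,s_{ij}\big[\operatorname{sgn}(y_i-y_j)-\hat\xi_i-\hat\xi_j\big].\tag{1}$$

The correction term of a pair changes sign when its two arrival times are exchanged. Thus $\tilde\tau_n$ uses information that the pattern discards.

## 5. Theoretical Analysis

This section treats the bias of Kendall's coefficient, the forgeable copulas, and no-regret optimization.

### 5.1. Sharp Bias of Rank Correlation

**Theorem 5.1** (Sequential Bias). *Let $L=\sup f-\inf f$.*

1. ***General Bound:*** *For every source and design,*
$$\mathbb E\Big(|\hat\tau_n-\tau_n^{\rm rep}|-\tfrac12\Big)_+\le8\sqrt{\log(2nL+2)/n}.$$
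2. ***Attainment:*** *In the null model with hard comparisons, $\tau_n^{\rm rep}=0$, while bisection gives $\mathbb E\hat\tau_n=1/2$ and $\operatorname{Var}\hat\tau_n\le4/n$.*
3. ***Finite Domains:*** *If $|\mathcal X|=m$, then $\mathbb E|\hat\tau_n-\tau_n^{\rm rep}|\le6\sqrt{\log(2m)/n}$.*

Theorem 5.1 rules out a design-independent extension of the i.i.d. bound. Probabilistic comparisons do not repair it: the source model $x\mapsto Bx$ with $B\sim\mathcal N(\mu,1)$ only multiplies the hard comparison by $2\Phi(\mu)-1$. Part 3 shows that a persistent bias requires exponentially many candidate points. The proof is in Appendix C.

### 5.2. Characterization of Forgeable Copulas

We now pass from one coefficient to the whole pattern. Let $P_n(C,\delta)$ be the supremum of $\mathbb P(d(\hat C_n,C)<\delta)$ over null designs.

**Theorem 5.2** (Exact Cost of Forgery). *For every copula $C$, the infimum defining $J(C)$ is attained, and*

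$$\lim_{\delta\downarrow0}\liminf_{n\to\infty}\frac{-\log P_n(C,\delta)}n=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\frac{-\log P_n(C,\delta)}n=J(C).$$

*Moreover, $I(C)-\log2\le J(C)\le I(C)$.*

Theorem 5.2 shows that Algorithm 1, with the best folding, is exponentially optimal among all designs. The proof, in Appendix D, extracts a folding from an arbitrary sequence of designs. The zero set of $J$ has several descriptions.

**Theorem 5.3** (Forgeable Copulas). *The following are equivalent.*

1. *$C$ is foldable.*
2. *For every $n$, some null design produces a pattern with exactly the law of the pattern of $n$ independent draws from $C$.*
3. *Some sequence of null designs satisfies $\hat C_n\to C$ in probability.*
4. *For all $m\ge1$ and $v_1,\dots,v_m\in[0,1]$, independent draws $(R_i,V_i)$ from $C$ satisfy*
$$\mathbb E\Big[\mathbb I\{R_1<\dots<R_m\}\prod_{i=1}^m\big(\mathbb I\{V_i\le v_i\}-v_i\big)\Big]=0.\tag2$$

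*The set $\mathcal F$ is closed.*

Thus any copula that can be forged in the limit can be forged exactly. The expectations in (2) are the iterated integrals, or *signature*, of the path $r\mapsto(C(r,v)-rv)_v$.

For a test based on the pattern, define its *level* as its largest rejection probability over null designs. Its *power* is its rejection probability on independent draws from $C$.

**Corollary 5.4** (Optimal Testing). *If $C$ is foldable, power never exceeds level. In general, a test with level $\alpha$ and power $\beta$ satisfies*
$$\beta\log(1/\alpha)\le nJ(C)+\log2.$$
*Among tests with power tending to one, the best exponential decay rate of the level is $J(C)$.*

Both results are proved in Appendix E.

### 5.3. Regret and Convergence

Let $\bar r_n=\frac1n\mathbb E\sum_j(\sup f-f_j)$. A sequence of designs is *no-regret* if $\bar r_n\to0$.

**Theorem 5.5** (Limits of No-Regret Optimization).

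1. *For every source score, every no-regret sequence satisfies $d(\hat C_n,\mathcal F)\to0$ in probability.*
2. *Let $\mathcal X$ be a compact convex subset of Euclidean space. Let $g$ be continuous and nonconstant on every nonempty relatively open set. For each $C\in\mathcal F$ there is a sequence of designs which, for every continuous $f$, is no-regret and satisfies $\hat C_n\to C$ in probability.*

The set of possible limits therefore does not depend on how well the source matches the target.

**Theorem 5.6** (Validity of the Correction). *For i.i.d. queries, let $\tau=\mathbb E[s_{12}\operatorname{sgn}(y_1-y_2)]$. Then $\mathbb E\tilde\tau_n=\tau$ and*
$$\mathbb P(|\tilde\tau_n-\tau|\ge\epsilon)\le2e^{-n\epsilon^2/128}.$$
*For every design,*
$$\mathbb E|\tilde\tau_n|\le6/\sqrt n+6\bar r_n.$$

The corrected weight estimates the usual coefficient on an i.i.d. initial sample, and it vanishes when the differences among queries are mostly noise. Both proofs are in Appendix F.

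## 6. Examples

This section evaluates the theory analytically on standard models.

**Exactly forgeable models.** The reflection $\iota(r)=1-r$ folds every copula whose density satisfies $c(r,v)+c(1-r,v)=2$. This covers all Farlie–Gumbel–Morgenstern copulas. It also covers the uniform law on $[0,\frac12]^2\cup[\frac12,1]^2$, which has $\tau=1/2$ and $I=\log2$. Hence the one-bit bound is sharp.

**Arrival order is necessary.** Take $f(x)=\operatorname{sgn}x$ and $g(x)=x$, with independent uniform queries on $[-1,1]$. The resulting copula satisfies the reflection identity and has $\tau>0$. By Theorem 5.3, no function of the pattern alone has both guarantees of Theorem 5.6.

**Inversion of a perfect source.** Apply Theorem 5.5 with $g=f$ to the mirror image of the two-square copula. We obtain a no-regret optimizer along which $\hat\tau_n\to-1/2$ under hard comparisons. On this trajectory, the sign rule of RA-TBO would reverse a source identical to the target.

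**Detectable models.** Let $\rho_S$ denote Spearman's coefficient, and let $C_\rho$ be the Gaussian copula with correlation $\rho$.

**Proposition 6.1.** *Every foldable copula satisfies $3\tau=2\rho_S$. No $C_\rho$ with $\rho\ne0$ is foldable, and $J(C_\rho)\sim\rho^4/2$ as $\rho\to0$.*

For comparison, $I(C_\rho)\sim\rho^2/2$. By Corollary 5.4, a pattern test with level $0.05$ under all designs and power $0.95$ needs at least order $\rho^{-4}$ observations. Order $\rho^{-2}$ suffices without adaptivity. The proof is in Appendix G.

## 7. Conclusion

Sequential sampling can forge exactly the foldable copulas, and folded information is the cost of producing any other. These are worst-case results over designs with noisy evaluations. We do not show that the acquisition rule of RA-TBO itself follows a forging trajectory. A concentration proof for that rule would have to use its specific behavior or restrict the domain.

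## Impact Statement

This theoretical work identifies how adaptively collected data can overstate the agreement between a predictor and an outcome. It supports recording the order in which experiments were run.

## A. Table of Notations

| Notation | Description |
|---|---|
| $f,\ g,\ s$ | Target, source score, source comparison |
| $\Phi,\ \phi$ | Standard normal distribution function and density |
| $U_j,\ \xi_j$ | Uniform noise $\Phi(\varepsilon_j)$ and its centered version $2U_j-1$ |
| $\hat\tau_n,\ \tau_n^{\rm rep},\ \tilde\tau_n$ | Observed, replicated, and corrected coefficients |
| $a_j,\ b_j,\ \hat C_n$ | Source rank, target rank, empirical copula |
| $\iota,\ N$ | A folding and $\min\{R,\iota(R)\}$ |
| $J,\ \mathcal F$ | Folded information and the set of foldable copulas |
| $\bar r_n$ | Expected average regret |

## B. Derivation of the Law of the Folding Design

Let $D$ be the law of the following pair $(R,U)$. Draw $N$ from its law under $C$, and draw an independent uniform $U$. Set $R=\iota(N)$ with probability $p(N,U)$, and $R=N$ otherwise. Each value of $N$ corresponds to at most two values of $R$, so $N$ and both marginals of $D$ are atomless.

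**Lemma B.1.** *The pattern of Algorithm 1 has the law of the pattern of $n$ independent draws from $D$. Moreover, $\mathrm{KL}(C\|D)=I(N;V)$.*

*Proof.* We first claim that

$$N_i<N_j\quad\Longrightarrow\quad R_i\notin[N_j,\iota(N_j)].\tag3$$

This is clear if $R_i=N_i$. The point $\iota(N_i)$ cannot lie in the interior of the interval, because pairs do not cross. It differs from $\iota(N_j)$ by injectivity. It also differs from $N_j$, since otherwise $\iota(N_j)=N_i<N_j$.

Consequently, $\operatorname{sgn}(R_j-R_i)=\operatorname{sgn}(N_j-R_i)$ for $i<j$. By induction, the scores are ordered like the $R_j$, and each required query exists. The scores can be kept inside any prescribed open interval.

The uniforms and coin flips are independent of the sorting. Undoing the sorting therefore turns the pairs $(R_j,U_j)$ into an i.i.d. sample from $D$.

Finally, $N$ is a function of $R$. The measures $C$ and $D$ have the same conditional law of $R$ given $N$ and the second coordinate. The chain rule gives

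$$\mathrm{KL}(C\|D)=\mathrm{KL}\big(\operatorname{law}(N,V)\,\|\,\operatorname{law}(N)\otimes\mathrm{Unif}\big)=I(N;V).\qquad\square$$

**Lemma B.2.** *Suppose $n$ points have no ties in either coordinate, and their empirical measure is within $\eta$ of a copula $C$. Then their empirical copula is within $3\eta$ of $C$.*

*Proof.* Replacing a coordinate by its normalized rank moves it by at most $\eta$, and $C$ is 1-Lipschitz in each coordinate. $\square$

## C. Proof of the Sequential Bias Bounds

### C.1. Martingale Decomposition

For $i<j$, we have $\mathbb E[\operatorname{sgn}(y_i-y_j)\mid\mathcal H_{j-1}]=2\Phi(y_i-f_j)-1$. Put

$$h(\delta,z)=2\Phi(z+\delta)-2\Phi(\delta/\sqrt2).$$

Then

$$\hat\tau_n-\tau_n^{\rm rep}=M+\operatorname{Avg}\,s_{ij}\,h(f_i-f_j,\varepsilon_i),\tag4$$

where $M$, grouped by $j$, is a sum of martingale differences. Each difference has conditional range of length at most $2(j-1)/\binom n2\le4/n$. Hence $\mathbb E|M|\le2/\sqrt n$.

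The function $h$ is 1-Lipschitz in $\delta$. For fixed $\delta$, it is increasing in $z$, has range of length 2, and has Gaussian mean zero. Let $c$ be its zero, and let $Z,Z'$ be independent standard normal variables. Then

$$\mathbb E|h(\delta,Z)|=2\,\mathbb E[h(\delta,Z)\mathbb I\{Z>c\}]=4\operatorname{Cov}\big(\mathbb I\{Z-Z'>-\delta\},\mathbb I\{Z>c\}\big).$$

The variables $Z-Z'$ and $Z$ have correlation $1/\sqrt2$. The derivative of a standard bivariate normal quadrant probability with respect to the correlation is the density at the corner (Plackett, 1954). Bounding that density by its maximum gives

$$\mathbb E|h(\delta,Z)|\le4\int_0^{1/\sqrt2}\frac{dt}{2\pi\sqrt{1-t^2}}=\frac12.\tag5$$

We also use a standard consequence of Hoeffding's lemma. Suppose $Z_1,\dots,Z_m$ are sums of at most $n$ martingale differences, each with conditional range of length at most 2. Then

$$\mathbb E\max_l|Z_l|\le\sqrt{2n\log(2m)}.\tag6$$

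### C.2. Proof of Theorem 5.1

**General Bound.** Take a grid of at most $nL+1$ points $\theta$ such that every value of $f$ is within $1/n$ of the grid. Let $Z_j(\theta)$ be the sum over $i<j$ of $|h(f_i-\theta,\varepsilon_i)|$ minus its conditional mean given $\mathcal H_{i-1}$. By (5) and the Lipschitz property,

$$\sum_{i<j}|h(f_i-f_j,\varepsilon_i)|\le\frac{j-1}2+1+\max_\theta|Z_j(\theta)|.$$

Sum over $j=2,\dots,n$ and apply (4) and (6). The expectation in the theorem is at most

$$\frac2{\sqrt n}+\frac2n+\sqrt{\frac{8\log(2nL+2)}n}\le8\sqrt{\frac{\log(2nL+2)}n}.$$

**Attainment.** Bisection gives $s_{ij}=\operatorname{sgn}\xi_i$ for $i<j$. Each term of $\hat\tau_n$ therefore has mean $\mathbb E|\xi_i|=1/2$. Changing one $U_i$ changes $\operatorname{Avg}\operatorname{sgn}(\xi_i)\operatorname{sgn}(U_i-U_j)$ by at most $4/n$. The bounded-differences variance inequality gives variance at most $4/n$.

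**Finite Domains.** For each $j$, apply (6) to the $m$ martingale sums $\sum_{i<j}s(x_i,x)\,h(f_i-f(x),\varepsilon_i)$ with $x\in\mathcal X$. By (4),

$$\mathbb E|\hat\tau_n-\tau_n^{\rm rep}|\le2/\sqrt n+\sqrt{8\log(2m)/n}\le6\sqrt{\log(2m)/n}.\qquad\square$$

## D. Proof of the Exact Cost of Forgery

### D.1. Extraction of a Folding

In the next lemma, $T$ represents arrival time, $R$ the final rank, and $S$ the rank on arrival.

**Lemma D.1.** *Let $(T,R)$ have uniform marginals and distribution function $H$, and let $S=H(T,R)$. There is a folding for which $N$ is almost surely a Borel function of $(T,S)$.*

*Proof.* The level sets of $H(t,\cdot)$ are disjoint closed intervals. Call those of positive length *$t$-gaps*. For $p<q$, the difference $H(t,q)-H(t,p)$ is continuous and nondecreasing in $t$. Hence, if $t<t'$, each $t'$-gap is contained in a $t$-gap. In particular, any two gaps are nested or disjoint.

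**Construction.** Let $\mathcal Z$ be the countable set of endpoints of gaps at rational times. Suppose $r$ is an endpoint of both a $t$-gap and a $t'$-gap, with $t<t'$. For rational $q\in(t,t')$, some $q$-gap is sandwiched between these two. It has $r$ as an endpoint, so $r\in\mathcal Z$. A point outside $\mathcal Z$ is therefore a gap endpoint at no more than one time.

Let $\iota$ exchange the endpoints of every gap with neither endpoint in $\mathcal Z$, and fix all other points. This is a well-defined involution, and its pairs do not cross.

**Measurability.** For $0\le u\le t$, the level set $\{r:H(t,r)=u\}$ has endpoints $\min\{r:H(t,r)\ge u\}$ and $\max\{r:H(t,r)\le u\}$. Both are Borel functions of $(t,u)$. Thus

$$\{(t,a,b):[a,b]\text{ is a $t$-gap and }a,b\notin\mathcal Z\}$$

is Borel, and its projections to $a$ and to $b$ are injective. By the Lusin–Souslin theorem, an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse (Kechris, 1995, §15). Hence $\iota$ is Borel.

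**Recovery of $N$.** For rational $p<q$ in $[0,1]$, let $t_{pq}$ be the largest $t$ with $H(t,p)=H(t,q)$. Then

$$\mathbb P(T\le t_{pq},\ p<R\le q)=H(t_{pq},q)-H(t_{pq},p)=0.$$

If $R$ lies strictly between the endpoints of $\{r:H(T,r)=S\}$, one of these countably many null events occurs. Almost surely, then, $R$ is an endpoint of this interval, and $R\notin\mathcal Z$.

The interval is determined by $(T,S)$. If it is a single point, or has exactly one endpoint outside $\mathcal Z$, it determines $R$. Otherwise $\iota$ exchanges its endpoints, and $N$ is the left one. $\square$

### D.2. Proof of Theorem 5.2

We use two standard results (Dembo & Zeitouni, 1998).

- *Sanov's lower bound:* the empirical measure of $n$ independent draws from $D$ lies in a given weak neighborhood of $C$ with probability at least $\exp(-n\,\mathrm{KL}(C\|D)-o(n))$.
- *The Donsker–Varadhan formula:* $\mathrm{KL}(P\|Q)=\sup_\psi\{\int\psi\,dP-\log\int e^\psi dQ\}$, where $\psi$ ranges over bounded continuous functions.

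**Achievability.** Sanov's bound and Lemmas B.1 and B.2 give, for every folding and every $\delta>0$,

$$\limsup_n-\tfrac1n\log P_n(C,\delta)\le I(N;V).\tag7$$

Let $\kappa$ be the first double limit in the theorem. It remains to find a folding with $I(N;V)\le\kappa$, since (7) then gives both equalities and attainment. We may assume $\kappa<\infty$.

**Step 1: a deterministic limit.** Consider the random measure

$$\mu_n=\frac1n\sum_j\delta_{(j/n,\ a_j/n,\ U_j)}$$

on $[0,1]^3$. The space of probability measures on this cube is compact in the Prokhorov metric. For each $k$, cover it by $m_k<\infty$ balls of radius $1/k$.

Since $P_n(C,\delta)$ increases with $\delta$, there are $n_k\ge k(1+\log m_k)$ and a design such that

$$\mathbb P\big(d(\hat C_{n_k},C)<1/k\big)\ge e^{-n_k(\kappa+1/k)}.$$

Require in addition that $\mu_{n_k}$ lie in a suitably chosen ball of the cover. This gives an event $A_k$ with

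$$\mathbb P(A_k)\ge e^{-n_k(\kappa+2/k)}.\tag8$$

Pass to a subsequence along which the centers of the chosen balls converge to a measure $\mu$. For every choice of outcomes in the events $A_k$, we then have $\mu_{n_k}\to\mu$.

Let $(T,R,U)\sim\mu$. Both $T$ and $R$ are uniform. Define $H$ and $S$ as in Lemma D.1.

**Step 2: the information bound.** The arrival rank

$$S_j=\tfrac1n\#\{i\le j:g_i\le g_j\}$$

is $\mathcal H_{j-1}$-measurable. It equals $H_n(j/n,a_j/n)$, where $H_n$ is the distribution function of the first two coordinates of $\mu_n$. Since $H$ is continuous, $\|H_{n_k}-H\|_\infty\to0$ uniformly on the events $A_k$.

Let $\psi$ be continuous on $[0,1]^3$, and put

$$\bar\psi(t,z,u)=\psi(t,z,u)-\log\int_0^1e^{\psi(t,z,u')}du'.$$

Each $U_j$ is uniform given $\mathcal H_{j-1}$, so

$$\mathbb E\exp\sum_j\bar\psi(j/n,S_j,U_j)=1.$$

On $A_k$, the sum equals $n_k(\mathbb E\bar\psi(T,S,U)+o(1))$, uniformly over outcomes. By (8), $\mathbb E\bar\psi(T,S,U)\le\kappa$. Jensen's inequality then gives

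$$\mathbb E\psi(T,S,U)-\log\mathbb E\int_0^1e^{\psi(T,S,u)}du\le\kappa.$$

Taking the supremum over $\psi$ and using the chain rule, we obtain

$$I((T,S);U)+\mathrm{KL}(\operatorname{law}(U)\,\|\,\mathrm{Unif})\le\kappa.\tag9$$

**Step 3: identification.** By (9), the distribution function $G$ of $U$ is continuous. Along outcomes in $A_k$, the empirical distribution functions of the $U_j$ therefore converge uniformly to $G$. Hence $\hat C_{n_k}$ converges to the law of $(R,V)$, where $V=G(U)$. It also converges to $C$, so $(R,V)\sim C$.

For the folding of Lemma D.1, data processing and (9) give

$$I(N;V)\le I((T,S);U)\le\kappa.$$

**The one-bit bound.** Given $N$, the variable $R$ takes at most two values. Thus $I(R;V)=I(N;V)+I(R;V\mid N)$, and the last term lies in $[0,\log2]$. $\square$

## E. Proofs of the Characterization and the Testing Bound

### E.1. Proof of Theorem 5.3

**Statements 1–3.** If $C$ is foldable, Lemma B.1 gives $D=C$, which proves statement 2. Statement 2 implies statement 3 by the Glivenko–Cantelli theorem and Lemma B.2. Statement 3 gives $J(C)=0$, and attainment in Theorem 5.2 gives statement 1.

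**Closedness.** If foldable copulas converge to $C$, every ball around $C$ contains a ball around one of them. Hence $P_n(C,\delta)\to1$ for every $\delta>0$. Thus $J(C)=0$ and $C\in\mathcal F$.

**Statement 1 implies statement 4.** Condition on $N_1,\dots,N_m$, and let $l$ index the largest. Condition also on $(R_i,V_i)$ for all $i\ne l$. By (3), the order of $R_1,\dots,R_m$ is now determined. The variable $V_l$ is still uniform, so its factor in (2) has conditional mean zero.

**Statement 4 implies statement 1.** Fix $k$ and consider the Lipschitz path

$$\gamma(r)=\big(C(r,i/k)-ri/k\big)_{i=1}^k.$$

Its $i$-th coordinate has derivative $\mathbb P(V\le i/k\mid R=r)-i/k$ almost everywhere. By (2), all iterated integrals of $\gamma$ of positive order vanish.

Hambly & Lyons (2010; Theorem 1 and Definition 1.3 of the arXiv version) prove that such a path of bounded variation has a continuous height function $w\ge0$, with $w(0)=w(1)=0$ and

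$$\|\gamma(r')-\gamma(r)\|\le w(r)+w(r')-2\min_{[r,r']}w\qquad(r\le r').\tag{10}$$

Consider the components of positive length of $\{w\ge t\}$, for all irrational $t>0$. They are nested or disjoint. Their endpoints have height $t$, so no point is an endpoint of two of them. Exchanging their endpoints defines a folding, which is Borel by the Lusin–Souslin argument of Lemma D.1. Write $N(r)=\min\{r,\iota(r)\}$.

We claim that

$$\int_{\{N>a\}}\gamma'(r)\,dr=0\qquad\text{for every }a\in[0,1).\tag{11}$$

Let $\Lambda=\{r\in[a,1]:w(r)=\min_{[a,r]}w\}$. This closed set contains $a$ and $1$. Each component $(b,c)$ of $[a,1]\setminus\Lambda$ satisfies $w(b)=w(c)=\min_{[b,c]}w$. By (10), $\gamma'$ integrates to zero over it.

Every $r\in[a,1]\setminus\Lambda$ has $N(r)>a$. Otherwise $[\iota(r),r]$ would contain $a$, and $w\ge w(r)$ on this interval, which would put $r$ in $\Lambda$. Since $\{N>a\}\subset(a,1]$, it suffices to show that $\gamma'=0$ almost everywhere on $\Lambda\cap\{N>a\}$.

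Put $\Lambda_t=\Lambda\cap\{w=t\}$. By (10), $\gamma$ is constant on $\Lambda_t$, so $\gamma'=0$ almost everywhere on it. Only countably many $\Lambda_t$ contain two points, because each such $t$ gives an interval of constancy of the running minimum.

Now suppose $t$ is irrational and $\Lambda_t=\{r\}$ with $r>a$. The component of $\{w\ge t\}$ containing $[a,r]$ has its right endpoint in $\Lambda_t$. That endpoint is $r$, so $N(r)\le a$. Thus $\Lambda\cap\{N>a\}$ is covered by countably many sets $\Lambda_t$, which proves (11).

Equation (11) says that $N$ is independent of $\lceil kV\rceil$. With an independent uniform $W$, the law of $(R,(\lceil kV\rceil-W)/k)$ is therefore a foldable copula. It lies within $1/k$ of $C$. Letting $k\to\infty$ and using closedness completes the proof. $\square$

### E.2. Proof of Corollary 5.4

The first claim follows from statement 2 of Theorem 5.3.

For the inequality, use an optimal folding. By Lemma B.1, the test rejects with some probability $q\le\alpha$ under $D^{\otimes n}$. Data processing gives

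$$nJ(C)\ge\mathrm{KL}(\mathrm{Ber}(\beta)\|\mathrm{Ber}(q))\ge\beta\log(1/\alpha)-\log2.$$

This bounds the decay rate by $J(C)$ when $\beta\to1$.

Conversely, reject when $d(\hat C_n,C)<\delta_n$, where $\delta_n\to0$ slowly enough that the power tends to one. For every fixed $\delta>0$, the level is eventually at most $P_n(C,\delta)$. Theorem 5.2 gives the rate $J(C)$. $\square$

## F. Regret and Convergence Analysis

Let $Q_n$ be the fraction of pairs that $(y_j)$ and $(\varepsilon_j)$ order differently. For a pair $i<j$, this requires $\varepsilon_j$ to lie between $\varepsilon_i$ and $\varepsilon_i+f_i-f_j$. That interval is $\mathcal H_{j-1}$-measurable, and its length is at most $(\sup f-f_i)+(\sup f-f_j)$. Since $\phi\le1/2$, averaging over pairs gives

$$\mathbb EQ_n\le\bar r_n.\tag{12}$$

### F.1. Proof of Theorem 5.5

**Part 1.** Let $\hat C_n^0$ be the empirical copula of the pairs $(g_j,\varepsilon_j)$. Each $g_j$ is a function of the seed and the earlier noise, so these pairs come from a null design.

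The copulas at distance at least $\delta$ from $\mathcal F$ form a compact set. By Theorem 5.2, each such $C$ has a radius $\delta_C>0$ with $P_n(C,2\delta_C)\to0$. Cover the set by finitely many balls of radii $\delta_C$. Every empirical copula is within $2/n$ of a copula, obtained by spreading each atom over its grid cell. A union bound gives $\mathbb P(d(\hat C_n^0,\mathcal F)\ge2\delta)\to0$.

Passing from $\hat C_n^0$ to $\hat C_n$ moves the atoms vertically, by at most $Q_n$ on average. Their heights are equally spaced, so for every $\eta>0$,

$$d(\hat C_n,\hat C_n^0)\le Q_n/\eta+2\eta+1/n.$$

By (12), this distance tends to zero in probability.

**Part 2.** Fix a dense sequence in $\mathcal X$ and let $k=\lfloor n^{1/4}\rfloor$. Evaluate each of its first $k$ points $k$ times. Let $\hat x$ be the point with the largest sample mean, and let $\hat f$ be that mean. The largest estimation error is $O_{\mathbb P}(\sqrt{\log k/k})$, so $f(\hat x)$ and $\hat f$ both converge in probability to $\max f$.

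Let $\mathcal B$ be the ball of radius $1/n$ around $\hat x$ in $\mathcal X$. Uniform continuity gives $\eta_n:=\sup_{\mathcal B}|f-\hat f|\to0$ in probability. On some segment in $\mathcal B$, the source takes an open interval of values.

For the remaining steps, run Algorithm 1 on that segment, with a folding that makes $N$ and $V$ independent. Use $\tilde U_j=\Phi(y_j-\hat f)$ in place of $U_j$. Since $f$ is bounded, this design is no-regret.

Condition on the first stage, on all the $N_i$, and on the earlier observations and coin flips. The law of $(R_j,\tilde U_j)$ is then within $\eta_n$, in total variation, of the law of $(R,V)$ given $N=N_j$. For bounded continuous $\psi$, the martingale law of large numbers shows that the average of $\psi(R_j,\tilde U_j)$ differs by $o_{\mathbb P}(1)$ from the average of $\mathbb E[\psi(R,V)\mid N=N_j]$. The latter is an i.i.d. average in permuted order, and it converges to $\int\psi\,dC$.

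The pattern of the second stage is the pattern of the pairs $(R_j,\tilde U_j)$, so Lemma B.2 applies. The at most $\sqrt n$ first-stage points do not affect the limit. $\square$

### F.2. Proof of Theorem 5.6

**I.i.d. queries.** Exchanging observations $i$ and $j$ changes the sign of $s_{ij}(\hat\xi_i+\hat\xi_j)$, so this term has mean zero. Changing one observation changes $n-1$ summands of (1) by at most 6 each, and all others by at most $4/n$ each. Thus $\tilde\tau_n$ changes by at most $16/n$, and McDiarmid's inequality gives the tail bound.

**Arbitrary designs.** First replace $y$ by $\varepsilon$ throughout (1). The sign terms change by at most $2Q_n$ on average, and the rank terms by at most $4Q_n$. By (12), the expected cost is at most $6\bar r_n$.

Next replace each centered noise rank by $\xi_i$. Conditioning on $U_i$ shows that their difference has second moment at most $1/n$. The expected cost is therefore at most $2/\sqrt n$.

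What remains is

$$\operatorname{Avg}\,s_{ij}\big[\operatorname{sgn}(U_i-U_j)-\xi_i-\xi_j\big].$$

Each summand has mean zero given $\mathcal H_{j-1}$. Grouped by $j$, the summands form martingale differences with conditional ranges of length at most $8/n$. The expected absolute value of their sum is at most $4/\sqrt n$. Adding the three bounds proves the claim. $\square$

## G. Proof of Proposition 6.1

**The identity.** The kernel $K(v,v')=\operatorname{sgn}(v-v')-2v+2v'$ integrates to zero in each variable. Let $(R,V)$ and $(R',V')$ be independent draws from a foldable copula. The conditioning used in Appendix E.1 to prove (2) gives $\mathbb E[\operatorname{sgn}(R-R')K(V,V')]=0$. Expanding,

$$\tau=2\,\mathbb E[(2R-1)(2V-1)]=\tfrac23\rho_S.$$

For $C_\rho$, the classical formulas give

$$3\tau-2\rho_S=\tfrac6\pi\big(\arcsin\rho-2\arcsin(\rho/2)\big),$$

which is nonzero for $\rho\ne0$.

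**Upper bound.** Put $X=\Phi^{-1}(R)$ and $Y=\Phi^{-1}(V)$. Reflection gives $J(C_\rho)\le I(|X|;Y)$. By Mehler's formula, the likelihood ratio of $(|X|,Y)$ against independence is $1+z$, where

$$z=\sum_{k\ge1}\rho^{2k}\,\mathsf h_{2k}(X)\,\mathsf h_{2k}(Y)$$

and the $\mathsf h_k$ are the orthonormal Hermite polynomials. Under independence, $z/\rho^2$ converges in $L^2$ to a variable of norm one. The function $(1+z)\log(1+z)-z$ lies in $[0,z^2]$ and is asymptotic to $z^2/2$ at zero. Uniform integrability gives $I(|X|;Y)\sim\rho^4/2$.

**Lower bound.** Take an optimal folding for each $\rho$, so that $I(N;Y)=O(\rho^4)$. The variational formula with linear and quadratic test functions shows that a law with mean $m_1$ and second moment $m_2$ has divergence from $\mathcal N(0,1)$ at least

$$\max\big\{m_1^2/2,\ (m_2-1-\log m_2)/2\big\}.\tag{13}$$

Since $\mathbb E[Y\mid N]=\rho\,\mathbb E[X\mid N]$, the first bound gives $\eta:=\mathbb E\big|\mathbb E[X\mid N]\big|=O(|\rho|)$.

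For $a\le\iota(a)$, the non-crossing condition makes $[a,\iota(a)]$ invariant under $\iota$. The event $\{a\le R\le\iota(a)\}$ is therefore determined by $N$, and

$$\big|\phi(\Phi^{-1}(a))-\phi(\Phi^{-1}(\iota(a)))\big|=\big|\mathbb E[X\,\mathbb I\{a\le R\le\iota(a)\}]\big|\le\eta.$$

Thus $\phi(X)$ is within $\eta$ of a function of $N$. For every continuous $\theta$ on $[0,\phi(0)]$, it follows that $\mathbb E[\theta(\phi(X))\mid N]\to\theta(\phi(X))$ in $L^2$ as $\rho\to0$. Such variables are dense among the square-integrable functions of $|X|$. Hence

$$B_\rho:=\mathbb E[X^2-1\mid N]\to X^2-1\quad\text{in }L^2.$$

Finally, $\mathbb E[Y^2\mid N]=1+\rho^2B_\rho$. The second bound in (13) and Fatou's lemma yield

$$\liminf_{\rho\to0}\rho^{-4}J(C_\rho)\ge\tfrac14\mathbb E(X^2-1)^2=\tfrac12.\qquad\square$$
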